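# THE CONSTANTS FOR WHICH GENERALIZED EMPIRICAL PROCESSES NEED NO RATE OF φ-MIXING OR ρ-MIXING

Claude

*Autonomous unpublished manuscript*

> Let $\{X_i\}$ be a stationary sequence of uniform $[0,1]$ rv's and put $U_N(t)=\sum_{i\le N}c_{Ni}(I_{[X_i\le t]}-t)$, where $\sum_i c_{Ni}^2=1$ and $\max_i|c_{Ni}|\to0$. Let $\mu_N$ be the measure on the circle with density $|\sum_k c_{Nk}e^{2\pi\mathrm ikx}|^2$. We show that $\{U_N\}$ is tight for every stationary $\phi$-mixing sequence, however slowly it mixes, if and only if $\mu_N(J)\le K\exp(-\kappa\sqrt{\log(1/|J|)})$ for some $K,\kappa>0$, all $N$ and all arcs $J$. It is tight for every stationary $\rho$-mixing sequence if and only if the densities are bounded in $L^p$ for some $p>1$. In both cases $U_N/q$ is then tight for $q(t)=[t(1-t)]^\eta$, $0\le\eta<\frac12$, and has a Gaussian limit whenever $\mu_N$ converges weakly. The Thue–Morse signs satisfy the first condition but not the second.

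*Key words and phrases.* Generalized empirical processes, mixing without rates, regression spectrum, $d_q$-metric.

## 1. Introduction

Let $\{X_i:i\in\mathbb Z\}$ be a strictly stationary sequence of uniform $[0,1]$ rv's, and let $C_{N1},\dots,C_{NN}$ be real constants, not all zero. With $c_i=c_{Ni}=C_{Ni}(\sum_jC_{Nj}^2)^{-1/2}$, the generalized empirical process is
$$U_N(t)=\sum_{i=1}^Nc_i(I_{[X_i\le t]}-t),\qquad 0\le t\le1 .$$
Throughout we assume Noether's condition
$$\gamma_N=\max_i|c_i|\to0. \tag{1.1}$$
Let $d$ be the Skorohod metric and $d_q(x,y)=d(x/q,y/q)$. Mehra and Rao [13] proved that $U_N$ converges weakly relative to $d_q$ when its covariances converge and $\sum k^2\phi(k)<\infty$. They also obtained a theorem for polynomial rates of strong mixing.

Later work has lowered the rates, chiefly for $C_{Ni}\equiv1$. Shao and Yu [21] treated weighted metrics under polynomial strong mixing, and under $\rho$-mixing conditions at least as strong as $\sum\rho(2^n)<\infty$. Rio [20] reached strong mixing rates $O(n^{-a})$, $a>1$, for $q\equiv1$. Palm and Nagler [14] allow bounded constants under polynomial $\beta$-mixing. For single sums there are central limit theorems without rates (Ibragimov [9], Peligrad and Utev [16]), but these normalize by the true variance, whose size is left undetermined. Peligrad and Wu [18] need no rate for trigonometric constants at almost every frequency, but the exceptional set depends on the sequence.

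In [13] the constants are a generality which the mixing rate has to accommodate. We ask whether they can take its place: *for which constants can the rate be omitted altogether?* We have not found this question in the literature. Write $e(x)=e^{2\pi\mathrm ix}$ and define, on $\mathbb T=\mathbb R/\mathbb Z$,
$$w_N(x)=\Big|\sum_kc_ke(kx)\Big|^2,\qquad d\mu_N=w_N\,dx .$$
The $\mu_N$ are symmetric probability measures, and their weak limits are the regression spectra of Grenander [5]. Consider the following two conditions.

**Condition A.** There are $K,\kappa>0$ such that $\mu_N(J)\le K\exp(-\kappa\sqrt{\log(1/|J|)})$ for all $N$ and all arcs $J$.

**Condition B.** $\sup_N\int w_N^p\,dx<\infty$ for some $p>1$.

We prove that A is necessary and sufficient for tightness over the class of stationary $\phi$-mixing sequences, and B over the class of stationary $\rho$-mixing sequences. Condition B is also necessary and sufficient over the strongly mixing Gaussian sequences which motivated [13].

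Condition A is much the weaker, and it admits singular regression spectra. The reason is that under $\phi$-mixing the influences of the past on the successive dyadic blocks of the future are square summable. The square root in A comes from this fact. To show that it is exact, we turn a fractional autoregression into a $\phi$-mixing sequence by projecting its memory onto a ball.

Section 2 contains the mixing inequalities, and Section 3 proves convergence relative to $d$. The sequences needed for necessity are constructed in Section 4. The main results, with examples, are in Section 5.

## 2. Mixing inequalities without rates

Let $\mathscr F_k=\sigma(X_i:i\le k)$ and $\mathscr G_k=\sigma(X_i:i\ge k)$. The coefficient $\phi(n)$ is the supremum of $|P(B\mid A)-P(B)|$ over $A\in\mathscr F_0$ and $B\in\mathscr G_n$, and $\rho(n)$ is the maximal correlation between $\mathscr F_0$ and $\mathscr G_n$. Mixing means only that the coefficient tends to zero. Since $\rho\le2\phi^{1/2}$ (see [2]), $\phi$-mixing implies $\rho$-mixing.

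If $Z$ and $Z'$ are centered, possibly complex, and measurable with respect to $\mathscr F_k$ and $\mathscr G_{k+g}$, then
$$\big|E|Z+Z'|^2-E|Z|^2-E|Z'|^2\big|\le\rho(g)(E|Z|^2+E|Z'|^2). \tag{2.1}$$
If the centered rv's $Z_1,\dots,Z_n$ depend on successive blocks at distance at least $g$, repeated halving gives
$$(1-\rho(g))^{\lceil\log_2n\rceil}\sum E|Z_j|^2\le E\Big|\sum Z_j\Big|^2\le(1+\rho(g))^{\lceil\log_2n\rceil}\sum E|Z_j|^2. \tag{2.2}$$

In this section $\{X_i\}$ is stationary and $\rho$-mixing, and $Y_i=h(X_i)$ is real, with
$$|Y_i|\le1,\qquad EY_i=0,\qquad v=EY_i^2>0,\qquad r_k=EY_0Y_k .$$
The generic constant $K_0$ is absolute. The generic constant $K$ may depend on the mixing coefficients, the constants in A or B, and fixed parameters such as $\varepsilon$ and $g$, but not on $h$, $n$, $N$ or the coefficients $b_i$. We write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$.

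**LEMMA 2.1.** *Let $\varepsilon>0$. If at most $n$ of the $b_i$ are nonzero, then $E|\sum b_iY_i|^2\le Kn^\varepsilon v\sum|b_i|^2$.*

PROOF. Choose $g$ with $1+\rho(g)\le2^\varepsilon$ and apply (2.2) in each residue class mod $g$. □

For a given $g$ and real $b=(b_i)$, put
$$\tau(b)=\sum_{r=1}^gE\Big(\sum_{i\equiv r\ (\mathrm{mod}\ g)}b_iY_i\Big)^2 .$$
Note that $\tau^{1/2}$ is a seminorm. The next lemma adapts the bisection method of [9] by bisecting the variance.

**LEMMA 2.2.** *For $0<\varepsilon<1$ there is a $\rho_\varepsilon\in(0,1/11]$, depending only on $\varepsilon$, such that $\rho(g)\le\rho_\varepsilon$ implies*
$$E\Big(\sum b_iY_i\Big)^4\le K\tau(b)^2+K\tau(b)^\varepsilon v^{1-\varepsilon}\sum|b_i|^{4-2\varepsilon}.$$

PROOF. It is enough to treat one residue class. Put $\rho=\rho(g)$, and let $Z,Z'$ be real and as in (2.1). The map $Z'\mapsto E(Z'\mid\mathscr F_k)-EZ'$ has norm at most $\rho$ on $L^2$ and $2$ on $L^\infty$, hence at most $(2\rho)^{1/2}$ on $L^4$. The same is true with past and future exchanged. Expanding the fourth power,
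$$E(Z+Z')^4\le(1+\theta)(EZ^4+EZ'^4)+6EZ^2EZ'^2, \tag{2.3}$$
where $\theta=4(2\rho)^{1/2}+3\rho$. Choose $\rho_\varepsilon$ so that $(1+\theta)^2\le\min\{4/3,(5/3)^\varepsilon\}$.

For an interval $B$ in the class, let $\sigma_B^2$ and $m_B$ be the second and fourth moments of $\sum_Bb_iY_i$. Let $\sigma^2$ be the variance for the whole class. By (2.1), every subinterval of $B$ has variance at most $2\sigma_B^2$, so intervals with $\sigma_B=0$ may be ignored.

Write $B=B_1\cup\{i\}\cup B_2$, where $i$ is the first index at which the initial segment has variance greater than $\sigma_B^2/2$. By (2.1), both $\sigma_{B_1}^2$ and $\sigma_{B_2}^2$ are at most $0.6\,\sigma_B^2$. Two applications of (2.3) give
$$m_B\le(1+\theta)^2(m_{B_1}+m_{B_2}+b_i^4v)+K_0\sigma_B^4 .$$
Iterate this inequality. At depth $l$ there are at most $2^l$ intervals, each of variance at most $0.6^l\sigma^2$. The last terms therefore total at most $K_0\sum_l0.96^l\sigma^4$. An index removed at depth $l$ has $b_i^2v\le2\cdot0.6^l\sigma^2$, so it contributes at most $K_0(\sigma^2/(b_i^2v))^\varepsilon b_i^4v$. □

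The following is a conditional form of an argument of Peligrad [15].

**LEMMA 2.3.** *Let $\phi(g)\le1/8$ and $S_k=\sum_{i=1}^kb_iY_i$, with complex $|b_i|\le M$. Suppose that $\|S_l-S_k\|_2\le s$ for $0\le k\le l\le n$. Then a.s.*
$$E(|S_n|^2\mid\mathscr F_0)\le K_0(s+gM)^2 .$$
*If $g=1$, then also $|E(S_n\mid\mathscr F_0)|\le K_0\phi(1)^{1/2}(s+M)$ a.s.*

PROOF. Put $a=4s+gM$. Discarding $g-1$ terms and using Chebyshev's inequality, we get $P(|S_n-S_k|>a\mid\mathscr F_k)\le\frac18+\frac1{16}<\frac14$ for every $k$. Stopping at the first $l$ with $|S_l-S_k|>2a$ gives
$$P(\max_{l\ge k}|S_l-S_k|>2a\mid\mathscr F_k)\le\tfrac13 .$$
Restarting at these passage times yields $P(\max_l|S_l|>3am\mid\mathscr F_0)\le3^{-m}$, which proves the first assertion. The conditional law of $S_n$ is a.s. within $\phi(1)$ of its law in total variation, so the second assertion follows from the Schwarz inequality. □

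Let $\Lambda_n$ be the largest eigenvalue of the covariance matrix of $Y_1,\dots,Y_n$, and set
$$V_n(x)=\frac1nE\Big|\sum_{k=1}^nY_ke(kx)\Big|^2=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)r_ke(kx).$$

**LEMMA 2.4.** *If $\{X_i\}$ is $\phi$-mixing, then for all $\varepsilon,\delta>0$,*
$$\Lambda_n\le Kv^{1-\varepsilon}\exp(\delta\sqrt{\log n}).$$

PROOF. Passing to the sequence $\{X_{gi}\}$ costs a factor $g$ in $\Lambda_n$. We may therefore take $\phi=\phi(1)$ as small as we please. In particular, let $\phi\le1/8$ and $1+\rho(1)\le2^\varepsilon$, with $\varepsilon\le\frac12$. Fix $x$ and put
$$S_n=\sum_{k=1}^nY_ke(kx),\quad T_j=S_{2^{j+1}}-S_{2^j},\quad W_j=\max_{i\le j}V_{2^i}(x),\quad s_j=(2^jW_j)^{1/2}.$$
Then $W_0=v$, and $W_{j+1}\le2^\varepsilon W_j$ by (2.1). By binary expansion, a sum of at most $2^j$ consecutive terms $Y_ke(kx)$ has $L^2$ norm at most $4s_j$. Let $j_0$ be the least integer with $2^{j_0}v\ge1$. Then $W_{j_0}\le2v^{1-\varepsilon}$, and $s_j\ge1$ for $j\ge j_0$.

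We first show that the $T_j/s_j$ are almost orthogonal. The spectral measure $\nu$ of $\{Y_ke(kx)\}$ satisfies $\nu(\langle y\rangle\le2^{-k-1})\le3\cdot2^{-k}W_k$. The transfer function of $T_j$ is bounded by $\min(2^j,1/(2\langle y\rangle))$. Splitting according to the dyadic size of $\langle y\rangle$, we get for $i\le j$
$$|ET_i\bar T_j|\le K_0W_j\sum_{k=0}^j\min(2^i,2^k)\le K_0(j-i+1)2^{-(j-i)/4}s_is_j .$$
Hence the Gram matrix of the $T_j/s_j$ has norm at most $K_0$.

Let $(a_j)_{j\ge j_0}$ be finitely supported, with $\sum|a_j|^2\le1$. Regard $\sum a_jT_j/s_j$ as a sum over $k$. Any stretch of it consists of complete blocks and at most two incomplete ones, so Lemma 2.3 applies with $s=K_0$ and $M=1$. Letting $a$ run through a countable dense set, we obtain
$$\sum_{j\ge j_0}|E(T_j\mid\mathscr F_0)|^2/s_j^2\le K_0\phi\quad\text{a.s.} \tag{2.4}$$
(This resembles the square summability which describes absolutely regular Gaussian sequences; see [10], Chapter IV.) Thus $\delta_j=\|E(T_j\mid\mathscr F_0)\|_2/s_j$ satisfies $\sum\delta_j^2\le K_0\phi$.

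As in [17], expanding the square gives
$$V_{2n}^{1/2}\le V_n^{1/2}+\tfrac12n^{-1/2}\|E(S_n\mid\mathscr F_0)\|_2 .$$
For $m\ge j_0$ we have $\|E(S_{2^m}\mid\mathscr F_0)\|_2\le s_{j_0}+\sum_{j_0\le j<m}\delta_js_j$. Summing over $m$,
$$W_l^{1/2}\le3W_{j_0}^{1/2}+2\sum_{j_0\le j<l}\delta_jW_j^{1/2}.$$
The Gronwall and Schwarz inequalities now give $W_l\le K_0v^{1-\varepsilon}\exp(K_0\sqrt{\phi l})$, uniformly in $x$.

Finally, $2V_{2n}-V_n$ has Fourier coefficients $r_k$ for $|k|\le n$, so $\Lambda_n\le2\sup_xV_{2n}(x)$. Since $\Lambda_n$ is nondecreasing and $\phi$ is arbitrarily small, the lemma follows. □

The next lemma is classical in substance (cf. [6]). We need its uniformity in $h$.

**LEMMA 2.5.** *The sequence $\{Y_i\}$ has a spectral density $f$, and $\|f\|_r\le Kv$ for each $1\le r<\infty$.*

PROOF. Choose $g$ so that $\rho=\rho(g)\le\frac12$ and $r\arcsin\rho\le\pi/3$. We use the following form of the Helson–Szegő theorem ([7]; [3], Section IV.3). If the linear past and future of a stationary sequence have correlation at most $\rho<1$, then it has a spectral density $f_g$, and $|f_g-\Psi|\le\rho f_g$ a.e. for some $\Psi$ in the Hardy space $H^1$.

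Apply this to $\{Y_{gi}\}$. Then $|\arg\Psi|\le\arcsin\rho$ on the circle, and hence in the disc. So $|\Psi|^r\le2\operatorname{Re}\Psi^r$, and the mean value property gives $\|\Psi\|_r^r\le2|\Psi(0)|^r\le2(2v)^r$. Also $f_g\le2|\Psi|$. Since $f_g\,dx$ is the image of the spectral measure of $\{Y_i\}$ under $x\mapsto gx$, the density $f$ exists and $f(x)\le gf_g(gx)$. □

We shall refer to two cases.

*Case I:* $\{X_i\}$ is $\phi$-mixing and Condition A holds.

*Case II:* $\{X_i\}$ is $\rho$-mixing and Condition B holds.

**LEMMA 2.6.** *In Case I or II:*

(i) *$\tau(c)\le Kv^{1-\varepsilon}$ for every $g$ and $\varepsilon>0$;*

(ii) *$\sup_N|E(\sum c_iY_i)^2-\int V_{2^j}\,d\mu_N|\to0$ as $j\to\infty$.*

PROOF. Let $\mu$ be the average of the rotations of $\mu_N$ by multiples of $1/g$. It satisfies A or B with the same constants, its Fourier coefficients are real, and
$$\tau(c)=\sum_kr_k\hat\mu(k)=\int f\,d\mu=\lim_n\int V_n\,d\mu .$$
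In Case II both parts follow from Lemma 2.5, Hölder's inequality, and the convergence of the Fejér means $V_n$ to $f$ in $L^{p/(p-1)}$.

In Case I we start from the identity
$$\int(V_{2n}-V_n)\,d\mu=\frac1nE\sum_{k=1}^nb_kY_k,\qquad b_k=\sum_{i=0}^{n-1}\hat\mu(i+k)Y_{-i}.$$
By Lemma 2.3,
$$\Big|\sum_{k=1}^nb_kE(Y_k\mid\mathscr F_0)\Big|\le K\Lambda_n^{1/2}\Big(\sum b_k^2\Big)^{1/2}+K\max_k|b_k| .$$
This holds a.s. for all rational vectors $b$ at once, hence for all vectors, and in particular for our $\mathscr F_0$-measurable one.

The Fejér kernel satisfies $F_{4n}(y)\le K_0n(1+n\langle y\rangle)^{-2}$. Condition A therefore gives
$$\sum_{k=1}^{2n}\hat\mu(k)^2\le2\iint F_{4n}(x-y)\,d\mu(x)\,d\mu(y)\le Kne^{-\kappa\sqrt{\log n}},$$
so that $E\sum b_k^2\le Kn^2\Lambda_ne^{-\kappa\sqrt{\log n}}$. Lemmas 2.1 and 2.2, with exponent $1/10$, give $Eb_k^4\le Kn^{11/5}$, whence $E\max|b_k|\le Kn^{4/5}$. Using Lemma 2.4 with $\delta=\kappa/4$, we conclude that
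$$\Big|\int(V_{2n}-V_n)\,d\mu\Big|\le Kv^{1-\varepsilon}e^{-(\kappa/4)\sqrt{\log n}}+Kn^{-1/5}. \tag{2.5}$$
The right side is summable over $n=2^j$, and taking $g=1$ proves (ii).

For (i), let $m$ be the power of 2 in $[v^{-5},2v^{-5})$. Sum (2.5) over $n=2^j\ge m$, and note that $V_m\le Km^{\varepsilon/5}v\le Kv^{1-\varepsilon}$ by Lemma 2.1. □

## 3. Gaussian limits relative to *d*

We prove a central limit theorem first, and then a maximal inequality.

**THEOREM 3.1.** *In Case I or II, let $S_N=\sum c_iY_i$ with $Y_i$ as in Section 2. Then $Ee^{\mathrm iuS_N}-\exp(-u^2ES_N^2/2)\to0$ for each real $u$.*

PROOF. Fix $g$ with $\rho(g)\le\rho_{1/2}$, and let $0<\delta<1$. The constants in this proof do not depend on $\delta$. For large $N$, (1.1) lets us cut $\{1,\dots,N\}$ into consecutive intervals $B_1,\dots,B_k$ with $\tau(cI_{B_j})\le2\delta$ for all $j$ and $\tau(cI_{B_j})\ge\delta$ for $j<k$. The lower bound in (2.2), applied in each residue class, gives
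$$(k-1)\delta\le(2k)^{1/4}\tau(c).$$
By Lemma 2.6(i), $k\le K\delta^{-4/3}$. For $Z_j=\sum_{B_j}c_iY_i$, Lemma 2.2 gives $EZ_j^4\le K(\delta^2+\gamma_N)$. Hence
$$\limsup_N\sum_jE|Z_j|^3\le K\delta^{1/6}.$$

Delete the last $\lceil\gamma_N^{-1/2}\rceil$ indices of each block, or the whole block if it is shorter. This changes each $Z_j$ by $o(1)$ uniformly and leaves gaps tending to infinity. Since $k$ is bounded, $\rho$-mixing implies
$$Ee^{\mathrm iuS_N}-\prod_jEe^{\mathrm iuZ_j}\to0,\qquad ES_N^2-\sum_jEZ_j^2\to0 .$$
Finally, $|Ee^{\mathrm iuZ_j}-\exp(-u^2EZ_j^2/2)|\le K_0|u|^3E|Z_j|^3$. Let $\delta\to0$. □

Write $\pi_lt=2^{-l}\lfloor2^lt\rfloor$.

**LEMMA 3.1.** *In Case I or II, let $\frac14<\beta<\frac12$ and $L\ge1$. Then, with $K$ independent of $L$:*

(i) *$E\sup_{t<2^{-L}}|U_N(t)|\le K2^{-\beta L}$;*

(ii) *$E\sup_t|U_N(t)-U_N(\pi_Lt)|\le K2^{-(\beta-1/4)L}$ whenever $\gamma_N^2\le2^{-L}$.*

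PROOF. For a dyadic interval $J$ of length $2^{-l}$, put
$$P_l(J)=\sum_{c_i^2\le2^{-l}}c_i(I_J(X_i)-|J|),\qquad R_l(J)=\sum_{2^{-l-1}<c_i^2\le2^{-l}}|c_i|(I_J(X_i)+|J|).$$
Take $\varepsilon=1-2\beta$ and $g$ as in Lemma 2.2. Here $v\le2^{-l}$, and at most $2^{l+1}$ indices have $c_i^2>2^{-l-1}$. By Lemmas 2.1 and 2.6(i), the coefficient vector $b$ of either sum satisfies $\tau(b)\le K2^{-2\beta l}$. It also satisfies $\sum|b_i|^{4-2\varepsilon}\le2^{-2\beta l}$. Moreover, $ER_l(J)\le K2^{-l/2}$. Lemma 2.2 gives
$$\|P_l(J)\|_4+\|R_l(J)\|_4\le K2^{-\beta l}. \tag{3.1}$$

Let $U^L$ be the part of $U_N$ coming from indices with $c_i^2\le2^{-L}$. Follow the dyadic expansion of $t<1$, stopping the $i$th term at the level $l$ for which $2^{-l-1}<c_i^2\le2^{-l}$. With $P_l(\emptyset)=0$, this gives
$$|U^L(t)-U^L(\pi_Lt)|\le\sum_{l>L}|P_l((\pi_{l-1}t,\pi_lt])|+\sum_{l\ge L}R_l((\pi_lt,\pi_lt+2^{-l}]).$$
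At level $l$ there are $2^l$ intervals, and only $2^{l-L}$ of them occur when $t<2^{-L}$. By (3.1), a maximum over $m$ intervals has mean at most $Km^{1/4}2^{-\beta l}$. Summing over $l$ proves (ii), and proves (i) for $U^L$. The other indices number at most $2^L$, so their contribution to (i) is at most $2\cdot2^{-L}2^{L/2}$. □

**THEOREM 3.2.** *In Case I or II, suppose that $\mu_N\Rightarrow\mu$, possibly along a subsequence. Along the same subsequence, $U_N\Rightarrow_dU_0$, where $U_0$ is a continuous centered Gaussian process with covariance*
$$\sigma(s,t)=\lim_{j\to\infty}\sum_{|k|<2^j}(1-|k|2^{-j})\,\hat\mu(k)\operatorname{Cov}(I_{[X_0\le s]},I_{[X_k\le t]}). \tag{3.2}$$

PROOF. For fixed $j$, $\int V_{2^j}\,d\mu_N\to\int V_{2^j}\,d\mu$. Lemma 2.6(ii) allows the limits in $j$ and $N$ to be interchanged. By polarization, (3.2) exists and equals $\lim EU_N(s)U_N(t)$. Theorem 3.1 and the Cramér–Wold device give convergence of the finite dimensional distributions.

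Since $U_N$ is a.s. continuous at dyadic points, its modulus of continuity at $2^{-L}$ is at most three times the supremum in Lemma 3.1(ii). Tightness and continuity of the limit follow from Theorem 15.5 of [1]. □

## 4. Mixing sequences with large variances

Our first lemma shows that the exponent in Lemma 2.4 has the right order.

**LEMMA 4.1.** *There is an absolute constant $\kappa_0>0$ with the following property. For $0<\delta\le\frac14$ and every integer $L\ge L_0(\delta)$, there is a stationary $\phi$-mixing sequence $\{\zeta_k\}$ on the complex unit circle such that:*

(i) *its law is unchanged when all terms are multiplied by the same constant of modulus one;*

(ii) *$\phi(1)\le3\delta$;*

(iii) *$L^{-1}E|\sum_{k=1}^L\zeta_ke(kx)|^2\ge\frac1{20}\exp(2\kappa_0\delta\sqrt{\log L})$ for $\langle x\rangle\le1/L$.*

PROOF. *Construction.* Put
$$\varepsilon=\frac{\kappa_0\delta}{\sqrt{\log L}}\le\frac14,\qquad\theta=1-\frac1L,\qquad a_k=\frac\varepsilon k\prod_{l=1}^{k-1}\Big(1-\frac\varepsilon l\Big)\quad(k\ge1).$$
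Thus $\sum a_kz^k=1-(1-z)^\varepsilon$. In complex $\ell^2$, let $\mathsf S$ be the left shift and $\Pi$ the radial projection onto the ball of radius $\delta$. The state space is the compact set
$$\mathscr K=\{H:\|H\|\le\delta,\ |H(k)|\le La_k\text{ for all }k\}.$$
Given the state $H_n$, draw $\zeta_{n+1}$ from the density $1+2\operatorname{Re}(\overline{H_n(1)}\zeta)$ with respect to the uniform law on the circle. This density is at least $\frac12$ and has mean $H_n(1)$. Then set
$$G_{n+1}=\theta(\mathsf SH_n+\zeta_{n+1}a),\qquad H_{n+1}=\Pi G_{n+1}.$$
Since $a_k$ decreases and $\theta(L+1)\le L$, the state stays in $\mathscr K$. The chain is Feller, so it has an invariant law. The dynamics commute with rotations, so averaging makes this law rotation invariant. The two-sided stationary version satisfies (i).

*Mixing.* We compare two futures through a square sum, as is done for $g$-measures in [11]. Let $P_H$ be the law of $(\zeta_1,\zeta_2,\dots)$ from the state $H$. Feed the same outputs into two states $H$ and $H'$, and let $D_n$ be the difference of the resulting states. Since $\Pi$ is a contraction,
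$$\|D_{n+1}\|^2\le\theta^2(\|D_n\|^2-|D_n(1)|^2).$$
Hence $\|D_n\|\le\theta^n\|D_0\|$ and $\sum_n|D_n(1)|^2\le\|D_0\|^2$, whatever the outputs.

The relative entropy of the two densities for $\zeta_{n+1}$ is at most their $\chi^2$ distance, which is at most $4|D_n(1)|^2$. The chain rule and Pinsker's inequality give
$$\sup_B|P_H(B)-P_{H'}(B)|\le\sqrt2\,\|H-H'\|\le3\delta .$$
This proves (ii).

Let $\Delta(n)$ be the largest total variation distance between the laws of $(\zeta_k)_{k>n}$ from two states. Then $\phi(n+1)\le\Delta(n)$. Couple the first $n$ outputs maximally and distinguish whether they agree. This gives $\Delta(2n)\le3\delta\theta^n+3\delta\Delta(n)$. As $\Delta$ is nonincreasing and $3\delta<1$, we get $\Delta(n)\to0$.

*The linear part.* The rv's $\xi_n=\zeta_n-H_{n-1}(1)$ are martingale differences, with $|\xi_n|\le2$ and $E|\xi_n|^2\ge15/16$. Put $TH=\theta(\mathsf SH+H(1)a)$ and $m_i=\theta T^ia$, so that $G_n=TH_{n-1}+\xi_nm_0$. Induction on $i$, using $(k+1)a_{k+1}=(k-\varepsilon)a_k$, shows that
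$$m_i(k)=\theta^{i+1}\frac{ka_k}{k+i}\prod_{l=1}^i\Big(1+\frac\varepsilon l\Big)\le\frac{4\varepsilon\theta^j(j/k)^\varepsilon}{j+k},\qquad j=i+1. \tag{4.1}$$
Let $M$ be the matrix with columns $m_i$. Schur's test with weights $k^{-1/2}$, and direct summation, give an absolute constant $K_1$ such that
$$\|M\|\le K_1\varepsilon,\qquad\|m_i\|^2\le K_1^2\varepsilon^2\theta^{2j}/j,\qquad\sum_i\|m_i\|^2\le K_1^2\varepsilon^2\log L. \tag{4.2}$$
We take $\kappa_0=1/(80K_1)$.

Write $H_n=p_nG_n$, with $0<p_n\le1$. Iteration gives
$$G_n=\sum_{i\ge0}p_{n-1}\cdots p_{n-i}\,\xi_{n-i}m_i. \tag{4.3}$$
The remainder tends to zero because $|T^iH|\le Lm_i/\theta$ coordinatewise for $H\in\mathscr K$.

*The projection is rarely used.* The products in (4.3) decrease from 1, so Abel summation gives
$$\|G_n\|\le\sup_j\Big\|\sum_{i\le j}\xi_{n-i}m_i\Big\| .$$
For large $L$, the terms with $i\ge L^2$ contribute at most $\delta/2$.

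Let $R$ be the real or imaginary part of one of these partial sums, and put $s=1/(8K_1^2\varepsilon^2)$. Following [8], introduce an independent standard Gaussian vector $\Gamma$ in the real span of $m_0,\dots,m_j$. Hoeffding's bound for martingale differences gives
$$Ee^{s\|R\|^2/2}=Ee^{\sqrt s\,\Gamma\cdot R}\le E\exp\Big(2s\sum_{i\le j}(\Gamma\cdot m_i)^2\Big)\le\exp\Big(4s\sum_i\|m_i\|^2\Big)\le L^{1/2}.$$
Here we used (4.2), $4s\|M\|^2\le\frac12$, and $(1-u)^{-1/2}\le e^u$ on $[0,\frac12]$. Thus $P(\|R\|>\delta/4)\le L^{1/2-25}$. Summing over $j<L^2$ and the two parts,
$$P(p_n<1)=P(\|G_n\|>\delta)\le L^{-16}. \tag{4.4}$$

*Proof of* (iii). Let $\zeta^0_{n+1}=\xi_{n+1}+\sum_im_i(1)\xi_{n-i}$. By (4.1), $m_i(1)$ is the coefficient of $z^{i+1}$ in $(1-\theta z)^{-\varepsilon}$, and it is at most $\theta^i$. From (4.3) and (4.4),
$$\|\zeta_n-\zeta_n^0\|_2\le2\sum_i\theta^i(i+1)^{1/2}L^{-8}\le2L^{-6}.$$
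The sequence $\zeta^0$ has spectral density $E|\xi_0|^2\,|1-\theta e(y)|^{-2\varepsilon}$, which is at least $\frac{15}{16}(L/11)^{2\varepsilon}$ for $\langle y\rangle\le3/(2L)$. The kernel $F_L$ has mass at least $4/\pi^2$ on $\langle y\rangle\le1/(2L)$. Hence the left side of (iii), computed for $\zeta^0$, is at least $L^{2\varepsilon}/10$. Replacing $\zeta^0$ by $\zeta$ changes its square root by at most $2L^{-11/2}$. □

**LEMMA 4.2.** (i) *If Condition A fails, there is a stationary $\phi$-mixing sequence of uniform rv's for which $\{U_N(\frac12)\}$ is not bounded in probability.*

(ii) *If Condition B fails, the same conclusion holds for some $X_i=\Phi(Z_i)$, where $\{Z_i\}$ is a stationary $\rho$-mixing standard Gaussian sequence and $\Phi$ is the normal df.*

PROOF. It is enough to arrange that $\rho(1)\le\rho_{1/2}$ and that $\sigma_N^2=EU_N(\frac12)^2$ is unbounded. Indeed, Lemma 2.2 with $g=1$ then gives $EU_N(\frac12)^4\le K(\sigma_N^4+\sigma_N)$. By the Paley–Zygmund inequality, $P(|U_N(\frac12)|\ge\sigma_N/2)$ is bounded away from zero when $\sigma_N\ge1$.

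(i) Fix $\delta$, $N$ and a sufficiently short arc $J$. Take $\zeta$ from Lemma 4.1 with $L=\lfloor1/|J|\rfloor$, and let $V^\zeta_L(x)$ denote the left side of part (iii) of that lemma. The $L$th Fejér mean of the polynomial
$$A(\lambda)=E\Big|\sum_kc_k\zeta_ke(k\lambda)\Big|^2$$
at a point $x_0\in J$ equals $\int V^\zeta_L(x_0-x)\,d\mu_N(x)$. So for some $\lambda$,
$$A(\lambda)\ge\tfrac1{20}\,\mu_N(J)\exp\big(\kappa_0\delta\sqrt{\log(1/|J|)}\big). \tag{4.5}$$
Define $X_k\in[0,1)$ by $e(X_k)=\zeta_ke(k\lambda)$. By Lemma 4.1(i), this sequence is stationary and uniform. It has the same mixing coefficients as $\zeta$.

Its law is unchanged when a common independent uniform angle is added mod 1. The first Fourier coefficient of $I_{[0,1/2]}$ has modulus $1/\pi$, so Bessel's inequality in that angle gives $EU_N(\frac12)^2\ge A(\lambda)/\pi^2$.

If A fails, the right side of (4.5) is unbounded for every $\delta$, and its large values come from short arcs. Hence, for any small $\delta_0$, there are independent stationary $\phi$-mixing uniform sequences $X^{(j)}$, $j\ge1$, and indices $N_j$ with
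$$\phi_j(1)\le\delta_02^{-j},\qquad EU^{(j)}_{N_j}(\tfrac12)^2\ge8^j .$$
Let $\nu_k$ be i.i.d. and independent of these sequences, with $P(\nu_k=j)=2^{-j}$. Put $X_k=X_k^{(\nu_k)}$.

The coefficient $\phi$ is subadditive over independent sequences ([2], Section 5). So $\phi(n)\le\sum_j\phi_j(n)\to0$ and $\rho(1)\le2\delta_0^{1/2}$. Finally, $E(U_N(\frac12)\mid X^{(j)})=2^{-j}U_N^{(j)}(\frac12)$, which gives $\sigma_{N_j}^2\ge2^j$.

(ii) For Gaussian sequences, $\rho(n)$ equals the maximal linear correlation [12]. Therefore $\rho(n)\le\sup(|f-\Psi|/f)$, where $f$ is the spectral density and $\Psi$ is any bounded function whose Fourier coefficients of index at most $-n$ vanish.

For $0<\varepsilon\le\frac12$, put
$$\Psi(x)=\Big(2+2\sum_{k\ge1}\hat\mu_N(k)e(kx)\Big)^\varepsilon,\qquad f=\operatorname{Re}\Psi .$$
The expression in parentheses is an analytic polynomial with real part $1+w_N$. So $f$ is smooth, even and positive, with $\int f=2^\varepsilon$ and $f\ge\frac12w_N^\varepsilon$. The corresponding Gaussian sequence has $\rho(1)\le\tan(\pi\varepsilon/2)$. Uniform approximation of $f$ by trigonometric polynomials shows that $\rho(n)\to0$.

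If B fails, choose small $\varepsilon_j\downarrow0$ and $N_j$ with $\int w_{N_j}^{1+\varepsilon_j}\ge4^j$. Let $f_j$ be the resulting densities, and let $\{Z_i\}$ have spectral density proportional to $\sum2^{-j}f_j$. By the Schwarz inequality, $\rho(n)\le\sup_j\rho_j(n)$. This is small for $n=1$ and tends to zero as $n\to\infty$.

The variance of $\sum c_kZ_k$ tends to infinity along $N_j$. The projection of $U_N(\frac12)=-\frac12\sum c_k\operatorname{sgn}Z_k$ on the linear span of the $Z_k$ is $-(2\pi)^{-1/2}\sum c_kZ_k$. Hence $\sigma_{N_j}\to\infty$. □

## 5. Main results: the admissible constants relative to $d_q$

Let $Q$ be the class of continuous functions $q$ on $[0,1]$ such that $q(t)\ge a[t(1-t)]^\eta$ for some $a>0$ and $0\le\eta<\frac12$. We set $U_N/q=0$ at 0 and 1.

**THEOREM 5.1.** *For constants satisfying* (1.1), *the following are equivalent.*

(a) *Condition A holds.*

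(b) *$\{U_N(\frac12)\}$ is bounded in probability for every stationary $\phi$-mixing sequence of uniform rv's.*

(c) *$\{U_N\}$ is tight relative to $d_q$ for every such sequence and every $q\in Q$.*

*If these hold and $\mu_N\Rightarrow\mu$, then for all such sequences and $q$ we have $U_N\Rightarrow_{d_q}U_0$, where $U_0$ is centered Gaussian with covariance* (3.2) *and $U_0/q$ is a.s. continuous.*

**THEOREM 5.2.** *For constants satisfying* (1.1), *the following are equivalent.*

(a) *Condition B holds.*

(b) *$\{U_N(\frac12)\}$ is bounded in probability whenever $X_i=\Phi(Z_i)$ with $\{Z_i\}$ a stationary, strongly mixing, standard Gaussian sequence.*

(c) *$\{U_N\}$ is tight relative to $d_q$ for every stationary $\rho$-mixing sequence of uniform rv's and every $q\in Q$.*

*If these hold and $\mu_N\Rightarrow\mu$, the last conclusion of Theorem 5.1 holds for all the sequences in* (c).

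REMARK 5.1. The class $Q$ contains the classes $[Q(r)]$, $r>2$, of [13], and the exponent $\eta=\frac12$ fails already for independent rv's. We do not treat the borderline members of the class $[Q^*(2)]$ of [13]. For the class of all stationary strongly mixing sequences, Theorem 5.2 shows that B is necessary; we make no claim of sufficiency there.

PROOFS. For stationary Gaussian sequences, strong mixing and $\rho$-mixing are equivalent [12]. So in both theorems (c) implies (b), and (b) implies (a) by Lemma 4.2.

Assume (a), and choose $\max(\eta,\frac14)<\beta<\frac12$. Lemma 3.1(i) gives
$$\sup_NE\sup_{0<t<2^{-L}}\frac{|U_N(t)|}{q(t)}\le K\sum_{l\ge L}2^{-(\beta-\eta)l}\to0\qquad(L\to\infty).$$
Applying this to $\{1-X_i\}$ gives the same bound near 1.

Suppose that $\mu_N\Rightarrow\mu$ along a subsequence. By Theorem 3.2 and Fatou's lemma, both bounds hold for $U_0$, so $U_0/q$ is a.s. continuous. If $\chi$ is a continuous cutoff vanishing near 0 and 1, Theorem 3.2 gives $\chi U_N/q\Rightarrow_d\chi U_0/q$. The two bounds allow the cutoff to be removed ([1], Theorem 4.2). Every subsequence of $\{\mu_N\}$ has a weakly convergent subsequence, so (c) follows as well. □

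The Thue–Morse sign $t_k$ is $-1$ raised to the number of ones in the binary expansion of $k$. The Rudin–Shapiro sign $u_k$ is defined in the same way from the number of occurrences of the block 11.

**COROLLARY 5.1.** *Consider stationary sequences of uniform rv's, and let $q\in Q$.*

(i) *For $C_{Ni}\equiv1$, $\{U_N\}$ fails to be tight for some $\phi$-mixing sequence.*

(ii) *For $C_{Ni}=t_{i-1}$, $U_N$ has a Gaussian limit relative to $d_q$ for every $\phi$-mixing sequence. It fails to be tight for some $X_i=\Phi(Z_i)$ with $\{Z_i\}$ Gaussian and strongly mixing.*

(iii) *Let $C_{Ni}=u_{i-1}+m_N$, with $0\le m_N\le1$. Then $U_N$ converges relative to $d_q$ to the Brownian bridge for every $\phi$-mixing sequence if and only if $m_N=O(e^{-\kappa\sqrt{\log N}})$ for some $\kappa>0$. It does so for every $\rho$-mixing sequence if and only if $m_N=O(N^{-\kappa})$ for some $\kappa>0$.*

PROOF. (i) Here $\mu_N$ tends to a point mass, so A fails.

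(ii) The $\mu_N$ converge to a singular measure [19], so B fails. Gelfond's bound [4] states that $|\sum_{k<2^j}t_ke(kx)|\le K_02^{j\lambda}$, where $\lambda=\log3/\log4$. By dyadic decomposition, the sum over any interval of length $n$ is at most $K_0n^\lambda$. For the arc $J$ of length $1/n$ centered at $x$, Parseval's identity gives
$$\frac4{\pi^2}n^2\mu_N(J)\le\sum_m\Big|\sum_{m<k\le m+n}c_ke(kx)\Big|^2\le K_0\frac{N+n}N\min(n,N)^{2\lambda}\le K_0n^{2\lambda}.$$
Thus A holds.

(iii) We have $|\sum_{k<N}u_ke(kx)|\le K_0N^{1/2}$, and for $m_N=0$ the $\mu_N$ tend to Lebesgue measure [19]. Consequently,
$$w_N\le K_0(1+m_N^2F_N),\qquad m_N^2F_N\le K_0(1+w_N).$$
Since $\|F_N\|_p\asymp N^{1-1/p}$, Condition B is equivalent to the second rate.

The arc of length $1/N$ about zero shows that A forces the first rate. Conversely, that rate implies A: use $\int_JF_N\le1$ when $|J|\ge N^{-2}$, and $\int_JF_N\le N|J|\le|J|^{1/2}$ otherwise.

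Under either rate $m_N\to0$, so $\mu$ is Lebesgue measure and (3.2) reduces to $s\wedge t-st$. □

REMARK 5.2. Stationarity, which is not assumed in [13], cannot be dropped here. Given any sequence of signs $C_i$, take the example in Corollary 5.1(i) and replace $X_i$ by $1-X_i$ wherever $C_i=-1$. The mixing coefficients are unchanged, and $U_N(\frac12)$ with these signs is not bounded in probability.
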